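# When is the MLE error really polynomial? dTBM and TBM under dependent noise

Claude

*Autonomous unpublished manuscript*

Hu (n.d.) proves polynomial misclassification bounds for the MLE in the tensor block model (TBM) and its degree-corrected version (dTBM). That argument uses the noise only through its inner products with low-rank tensors, so it does not need independent entries. The known exponential bounds for these models do assume independence. We ask whether, without independence, polynomial error is a weakness of the proof or a property of the estimator.

The answer depends on degree correction. We work with a fixed order, a fixed number of clusters, equal dimensions $p$ and comparable cluster sizes.

- **dTBM.** Suppose all slices have norm of order $\rho\to\infty$, and let $s$ be $\rho^2$ times the squared angle gap. If $s\ge40\log\rho$ and $\rho^2s\le cp$, the worst-case MLE error over sub-Gaussian noise has exact order $1/(\rho^2s)$. At every parameter, this order is attained by Gaussian noise whose covariance lies within any prescribed distance of the identity.
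- **TBM.** The MLE error stays exponential under arbitrarily dependent sub-Gaussian noise.
- **Other estimators for dTBM.** We find the minimax error exponent for a fixed core shape, a smooth degree density and a diverging gap of size $p^{o(1)}$. It is discontinuous at white noise. Any fixed amount of unknown dependence divides it by $(\mathbb E\theta^2)^{K-1}$, where the degrees $\theta$ have mean one.

## 1 Preliminary

Fix $K\ge2$ and $r\ge2$. After dividing by the noise level, we observe

$$\mathcal Y=\mathcal X+\mathcal E,\qquad \mathcal X=\mathcal S\times_1\Theta_1M_1\times_2\cdots\times_K\Theta_KM_K\in\mathbb R^{p\times\cdots\times p}.$$

Here $M_k$ is the membership matrix of $z_k:[p]\to[r]$, and $\Theta_k=\mathrm{diag}(\theta_k)$ holds the positive degrees. The TBM is the case $\theta_k=\mathbf 1$. We write $X_{k,i},Y_{k,i},E_{k,i}$ for the $i$-th slices on mode $k$, and drop $k$ when the mode is clear. The norm $\|\cdot\|$ is Euclidean or Frobenius.

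We consider two classes of noise laws.

- $\mathcal N$ contains all laws with $\mathbb E\exp\langle\mathcal E,\mathcal T\rangle\le\exp(\|\mathcal T\|^2/2)$ for every $\mathcal T$. The entries need not be independent.
- $\mathcal G_\eta\subset\mathcal N$ contains the centered Gaussian laws with $(1-\eta)I\preceq\mathrm{Cov}(\mathcal E)\preceq I$. Thus $\mathcal G_0$ is white noise.

As in Hu (n.d.), the MLE is any minimizer $\hat{\mathcal X}$ of $\|\mathcal Y-\hat{\mathcal X}\|$ over the model. In the dTBM we allow fitted degrees to vanish, so that a minimizer exists. A node of fitted degree zero is given the label whose fitted direction has the largest inner product with its slice. The error is

$$\ell=\sum_{k\in[K]}\ell(\hat z_k,z_k),$$

where $\ell(\hat z_k,z_k)$ is the fraction of wrong labels after the best relabeling.

Let $V_k=\bigotimes_{l\ne k}\mathrm{col}(\Theta_lM_l)$. This space has dimension $r^{K-1}$ and contains every $X_{k,i}$. Let $P_k$ be the projection onto it, and put $\xi_{k,i}=\|P_kE_{k,i}\|$. Hats denote fitted versions. A tensor is *low-rank* if all its Tucker ranks are at most $3r$. Constants may depend on $K$, $r$ and the constant $\kappa$ below.

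**Lemma 1** (Noise bounds)**.** Let the noise law be in $\mathcal N$.

(a) There is an event $\Omega$ of probability at least $1-e^{-p}$ on which

$$|\langle\mathcal E,\mathcal T\rangle|\lesssim\sqrt p\,\|\mathcal T\|,\qquad \sum_{i}\langle E_{k,i},v\rangle^2\lesssim p\|v\|^2 \tag{1}$$

for all $k$, all low-rank $\mathcal T$ of order $K$, and all low-rank $v$ of order $K-1$.

(b) If $P$ is a fixed projection of rank $d$ and $q\in(0,1)$, then $\mathbb P(\|PE_{k,i}\|\ge t)\le(1-q)^{-d/2}e^{-qt^2/2}$.

*Proof of Lemma 1.* For (a), take a $1/(2K)$-net of the unit sphere with at most $(1+4K)^p$ points. A union bound gives $\sup\langle\mathcal E,v_1\otimes\cdots\otimes v_K\rangle\lesssim\sqrt p$ over unit vectors, with probability at least $1-e^{-p}$. Expanding $\mathcal T$ in an orthonormal product basis gives the first bound. Taking $\mathcal T=x\otimes v$ gives the second.

For (b), let $G$ be an independent standard Gaussian vector. Then $\mathbb Ee^{q\|PE_{k,i}\|^2/2}=\mathbb Ee^{\sqrt q\langle PG,E_{k,i}\rangle}\le(1-q)^{-d/2}$, and Markov's inequality applies. □

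## 2 MLE error under dTBM

Write $X_{k,i}=\rho_{k,i}u_{k,z_k(i)}$ with unit tensors $u_{k,a}$, and define

$$\rho=\min_{k,i}\rho_{k,i},\qquad\gamma=\min_k\min_{a\ne b}\|u_{k,a}-u_{k,b}\|,\qquad s=\rho^2\gamma^2\le4\rho^2 .$$

In this section we assume:

**(A)** Every cluster has at least $p/\kappa$ nodes, and $\rho_{k,i}\le\kappa\rho$ for all $k,i$.

In the notation of Hu (n.d.), with balanced and bounded degrees, $\rho^2\asymp p^{K-1}/\sigma^2$ and $\gamma\asymp\Delta_{\min}$. The bound proved there is $\ell\lesssim1/s$. The next lemma recovers it and adds control of the fitted subspaces.

**Lemma 2** (Coarse accuracy)**.** Assume (A) and $s\ge C$. On $\Omega$, the fitted clusters can be relabeled so that

$$\|\hat{\mathcal X}-\mathcal X\|^2\lesssim p,\qquad\|\hat u_{k,a}-u_{k,a}\|\lesssim\rho^{-1},\qquad\ell\lesssim s^{-1},\qquad\|\hat P_k-P_k\|_{\rm op}^2\lesssim\rho^{-2}+\ell .$$

This relabeling attains $\ell$. Moreover,

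$$\hat z_k(i)\in\arg\max_a\langle Y_{k,i},\hat u_{k,a}\rangle,\qquad\|\hat X_{k,i}\|=\langle Y_{k,i},\hat u_{k,\hat z_k(i)}\rangle_+ . \tag{2}$$

*Proof of Lemma 2.* The first bound follows from $\|\hat{\mathcal X}-\mathcal X\|^2\le2\langle\mathcal E,\hat{\mathcal X}-\mathcal X\rangle$ and (1).

Fix a mode. For unit $u,\hat u$ and $x,y\ge0$, we have $\|xu-y\hat u\|\ge x\|u-\hat u\|/2$. Each true cluster contains a node with $\|\hat X_i-X_i\|\lesssim1$. Its fitted slice is therefore nonzero, with direction within $C/\rho<\gamma/4$ of the true one. These $r$ fitted directions are distinct, which defines the relabeling.

A mislabeled node has $\|\hat X_i-X_i\|^2\gtrsim s$, so the mislabeled fraction is $O(1/s)$. Any other relabeling gets most of some cluster wrong, and so is worse. Optimizing over the label and degree of one node gives (2).

Define $p\times r$ matrices by

$$A_k(i,a)=\rho_{k,i}\mathbb 1\{z_k(i)=a\},\qquad\hat A_k(i,a)=\|\hat X_{k,i}\|\mathbb 1\{\hat z_k(i)=a\}.$$

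They have the same column spaces as $\Theta_kM_k$ and $\hat\Theta_k\hat M_k$. Separating correct and mislabeled nodes gives $\|\hat A_k-A_k\|^2\lesssim p+\rho^2p\ell$. The columns of $A_k$ are orthogonal, with norms of order $\rho\sqrt p$. Hence the projections onto the two column spaces differ by $O((\rho^{-2}+\ell)^{1/2})$. The same holds for their tensor products. □

**Theorem 1** (Upper bound under arbitrary dependence)**.** Assume (A), fix $h\in(0,1)$, and let $s\ge C_h$. For every noise law in $\mathcal N$, the dTBM MLE satisfies

$$\mathbb E\ell\le C_h\Big(e^{-(1-h)s/8}+\frac1{\rho^2s}\Big)+Ke^{-p}.$$

*Proof of Theorem 1.* Work on $\Omega$. Suppose $z_k(i)=a$ and $\hat z_k(i)=b\ne a$. Let $w_{ab}=(\hat u_b-\hat u_a)/\|\hat u_b-\hat u_a\|$. By (2), $\langle Y_i,w_{ab}\rangle\ge0$, and so Lemma 2 gives

$$\langle E_i,w_{ab}\rangle\ge\rho_i\,\frac{\|u_a-\hat u_b\|^2-\|u_a-\hat u_a\|^2}{2\|\hat u_b-\hat u_a\|}\ge\frac{\sqrt s}2-C .$$

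Therefore either $\xi_{k,i}\ge(1-h/2)\sqrt s/2$, or $|\langle E_i,(I-P_k)w_{ab}\rangle|\ge h\sqrt s/8$. Let $N$ count all pairs $(k,i)$ that satisfy the first inequality.

Since $w_{ab}\in\hat V_k$, the tensor $(I-P_k)w_{ab}=(\hat P_k-P_k)w_{ab}$ is low-rank with squared norm $O(\rho^{-2}+\ell)$. By (1), the second inequality holds for $O(p(\rho^{-2}+\ell)/(h^2s))$ nodes. Summing over $k,a,b$ gives

$$\ell\le\frac Np+\frac{C(\rho^{-2}+\ell)}{h^2s},\qquad\text{hence}\qquad\ell\le\frac{2N}p+\frac{C_h}{\rho^2s}. \tag{3}$$

Lemma 1(b) gives $\mathbb EN/p\le C_he^{-(1-h)s/8}$. □

To show that the polynomial term is real, we compute how the fitted decision boundary responds to the noise. By symmetry, suppose that $\gamma$ is attained on mode 1 by clusters $a,b$. Put

$$v=u_{1,b}-u_{1,a},\qquad\hat v=\hat u_{1,b}-\hat u_{1,a},\qquad P=P_1 .$$

Let $D_k$ be the diagonal matrix of column norms of $A_k$. Set $Q_k=A_kD_k^{-1}$ and $Q=Q_2\otimes\cdots\otimes Q_K$. Then $v=Qw$ for some $w$ with $\|w\|=\gamma$. For $k\ge2$, define

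$$W_{k,j}=\langle E_{k,j},u_{k,z_k(j)}\rangle,\qquad B_k(j,c)=\frac{W_{k,j}\,\mathbb 1\{z_k(j)=c\}}{D_k(c,c)} .$$

Finally, define a deterministic linear map $\Lambda$ by

$$\Lambda(\mathcal E)=(I-P)\sum_{k\ge2}(Q_2\otimes\cdots\otimes B_k\otimes\cdots\otimes Q_K)\,w .$$

**Lemma 3** (Linear response of the MLE)**.** Assume (A), $p,\rho\to\infty$ and $s\ge40\log\rho$.

(a) The map $\Lambda$ has rank at most $Kp$, $\|\Lambda\|_{\rm op}\asymp\gamma/(\rho\sqrt p)$ and $\|\Lambda\|^2\asymp\gamma^2/\rho^2$.

(b) If $e\in\mathbb R^p$ is a unit vector with $m$ nonzero entries, then $\|\Lambda(e\otimes x)\|\lesssim\sqrt{m/p}\,\|\Lambda\|_{\rm op}\|x\|$ for all $x$.

(c) Uniformly over $\mathcal N$, with probability tending to one, $\ell\lesssim1/(\rho^2s)$ and $\|(I-P)\hat v\|\lesssim\gamma/\rho$. Moreover,

$$\|(I-P)\hat v-\Lambda(\mathcal E)\|=o_{\mathbb P}(\gamma/\rho).$$

*Proof of Lemma 3.* (a) For each $k$, the $W_{k,j}$ are $p$ orthonormal linear functionals of $\mathcal E$, and $\|B_k\|\lesssim\|W_k\|/(\rho\sqrt p)$. This gives the rank bound and both upper bounds.

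On the $k$-th summand, $I-P$ replaces $B_k$ by $(I-Q_kQ_k^\top)B_k$. The summands thus lie in mutually orthogonal subspaces. Let $n_c$ be the size of cluster $c$ on mode 2, and let $w_c$ be the corresponding slice of $w$. The summand $k=2$ has squared Frobenius norm

$$\sum_c\frac{(n_c-1)\|w_c\|^2}{D_2(c,c)^2}\gtrsim\frac{\gamma^2}{\rho^2}.$$

The lower bound on $\|\Lambda\|_{\rm op}$ then follows from the rank bound.

(b) The rows of $Q_1$ have norm $O(p^{-1/2})$. So for $k\ge2$, contracting $u_{k,c}$ with $e$ on mode 1 leaves a tensor of norm $O(\sqrt{m/p})$. Hence the input $e\otimes x$ gives $\|W_k\|\lesssim\sqrt{m/p}\,\|x\|$.

(c) Apply (3) with $h=1/10$. Then $\mathbb EN/p\lesssim\rho^{-4.5}$, so $N/p\le\rho^{-4}\le4/(\rho^2s)$ with probability tending to one. This bounds $\ell$. Lemma 2 then bounds $(I-P)\hat v=(\hat P-P)\hat v$.

Fix $k\ge2$, and put $\zeta_j=\rho^{-1}+\sum_c|\langle E_{k,j},\hat u_{k,c}-u_{k,c}\rangle|$. By (1), $\sum_j\zeta_j^2\lesssim p/\rho^2$. We bound row $j$ of $\hat A_k-A_k-B_kD_k$ using (2).

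- If $j$ is correctly labeled, then $\|\hat X_{k,j}\|=(\rho_{k,j}+W_{k,j}+O(\zeta_j))_+$. Also $(\rho_{k,j}+W_{k,j})_-\le\xi_{k,j}^2/\rho$. The row has squared norm $O(\zeta_j^2+\xi_{k,j}^4/\rho^2)$.
- If $j$ is mislabeled, the row has squared norm $O(\rho^2+\xi_{k,j}^2+\zeta_j^2)=O(\rho^2+\xi_{k,j}^4/\rho^2+\zeta_j^2)$.

Since $\mathbb E\xi_{k,j}^4\lesssim1$ and $\rho^2p\ell\lesssim p/s$, the total is $O_{\mathbb P}(p/s)$. Thus

$$\hat Q_k:=\hat A_kD_k^{-1}=Q_k+B_k+O_{\mathbb P}\big(1/(\rho\sqrt s)\big),\qquad\|B_k\|=O_{\mathbb P}(1/\rho).$$

Let $\hat Q=\hat Q_2\otimes\cdots\otimes\hat Q_K$, and write $\hat v=\hat Q\hat w$. Both $\|\hat Q-Q\|$ and $\|\hat v-v\|$ are $O_{\mathbb P}(1/\rho)$, so $\|\hat w-w\|=O_{\mathbb P}(1/\rho)$. Therefore

$$(I-P)\hat v=(I-P)(\hat Q-Q)\hat w=\Lambda(\mathcal E)+O_{\mathbb P}\Big(\frac{\gamma}{\rho\sqrt s}+\frac1{\rho^2}\Big).$$

The two remainder terms are equal, and $s\to\infty$. □

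**Theorem 2** (The polynomial rate is attained)**.** Fix $\eta\in(0,1)$. There is a constant $c=c(\eta,K,r,\kappa)>0$ with the following property. Consider any sequence of parameters satisfying (A), with

$$\rho\to\infty,\qquad s\ge40\log\rho,\qquad\rho^2s\le cp .$$

Then there are noise laws in $\mathcal G_\eta$ under which the dTBM MLE has $\ell\ge c/(\rho^2s)$ with probability tending to one. Consequently,

$$\sup_{\mathcal G_\eta}\mathbb E\ell\asymp\sup_{\mathcal N}\mathbb E\ell\asymp\frac1{\rho^2s}.$$

*Proof of Theorem 2.* Let $m=\lfloor c_0p/(\rho^2s)\rfloor$, where $c_0$ is a small constant chosen below. Taking $c\le c_0$ ensures $m\ge1$. Choose a set $T$ of $m$ nodes from cluster $a$ on mode 1, and let $e=\mathbf 1_T/\sqrt m$. Define operators on the space of tensors by

$$H_0(\mathcal E)=\frac{e\otimes\Lambda(\mathcal E)}{\|\Lambda\|_{\rm op}},\qquad H=\frac{H_0+H_0^\top}2,\qquad\Sigma=\Big(1-\frac\eta2\Big)I+\frac\eta2H .$$

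Since $\|H\|_{\rm op}\le1$, the law $N(0,\Sigma)$ belongs to $\mathcal G_\eta$. We take it as the noise law.

The operator $H_0$ has the same nonzero eigenvalues as $x\mapsto\Lambda(e\otimes x)/\|\Lambda\|_{\rm op}$. By Lemma 3(a,b), there are at most $Kp$ of them, each of size $O(\sqrt{m/p})=o(1)$. So $\mathrm{tr}H_0$ and $\mathrm{tr}H_0^2$ are $o(p)$, and

$$\|H\|^2=\tfrac12\big(\|H_0\|^2+\mathrm{tr}H_0^2\big)\asymp p .$$

The quadratic form $\langle\mathcal E,H_0\mathcal E\rangle$ has mean $\mathrm{tr}(\Sigma H)\gtrsim\eta p$ and variance at most $2\|H\|^2\lesssim p$. With probability tending to one, it follows that

$$\sum_{i\in T}\langle E_{1,i},\Lambda(\mathcal E)\rangle=\sqrt m\,\|\Lambda\|_{\rm op}\langle\mathcal E,H_0\mathcal E\rangle\gtrsim\eta\sqrt{mp}\,\gamma/\rho .$$

Put $y_i=\langle E_{1,i},(I-P)\hat v\rangle$. Both $(I-P)\hat v$ and $(I-P)\hat v-\Lambda(\mathcal E)$ are low-rank. By (1) and Lemma 3(c), with probability tending to one,

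$$\sum_{i\in T}y_i\ge c_1\sqrt{mp}\,\gamma/\rho,\qquad\sum_{i\in T}y_i^2\lesssim p\gamma^2/\rho^2 ,$$

with constants that do not depend on $c_0$. By the Cauchy–Schwarz inequality, at least $c_2m$ nodes of $T$ satisfy

$$y_i\ge\frac{c_1}2\sqrt{\frac pm}\,\frac\gamma\rho\ge\frac{c_1}{2\sqrt{c_0}}\,\rho\gamma^2 .$$

By Lemma 1(b), all but $o_{\mathbb P}(m)$ nodes of $T$ have $\xi_{1,i}\le\sqrt s$. Lemma 2 gives $\langle u_{1,a},\hat v\rangle\ge-2\gamma^2$ and $\|\hat v\|\le2\gamma$. A node with both properties therefore satisfies

$$\langle Y_{1,i},\hat v\rangle=\rho_{1,i}\langle u_{1,a},\hat v\rangle+\langle E_{1,i},P\hat v\rangle+y_i\ge y_i-(2\kappa+2)\rho\gamma^2>0,$$

once $c_0$ is small enough. By (2), such a node is mislabeled. Hence $\ell\ge c_2m/(2p)\gtrsim1/(\rho^2s)$. The matching upper bound on $\mathbb E\ell$ is Theorem 1 with $h=1/10$. □

**Remark 1.** In the notation of Hu (n.d.), the exact rate is $\sigma^4/(p^{2(K-1)}\Delta_{\min}^2)$. It improves the bound $\sigma^2/(p^{K-1}\Delta_{\min}^2)$ of that note by the factor $\rho^2$, at the price of the upper bound on slice norms in (A).

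Hu and Wang (2023) obtain exponential rates in the dTBM with independent noise. Theorem 2 shows that, for the MLE, such rates do not survive a small perturbation of the covariance. For example, let $\gamma\asymp1$ and $s\ge20\log p$. By (3) and Theorem 2, the MLE recovers all labels with probability tending to one, uniformly over $\mathcal G_\eta$, when $s\ge C\sqrt p$. It fails to do so when $s\le c\sqrt p$.

## 3 MLE error under TBM

We now fix all degrees to one, both in the model and in the fit. Let $\Gamma$ be the smallest distance $\|X_{k,i}-X_{k,j}\|$ over all modes $k$ and all pairs with $z_k(i)\ne z_k(j)$.

**Theorem 3** (No polynomial term without degree correction)**.** Suppose every cluster has at least $p/\kappa$ nodes. Fix $h\in(0,1)$, and let $\Gamma\ge C_h$. For every noise law in $\mathcal N$, the TBM MLE satisfies

$$\mathbb E\ell\le C_he^{-(1-h)\Gamma^2/8}+Ke^{-p}.$$

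*Proof of Theorem 3.* Work on $\Omega$, where again $\|\hat{\mathcal X}-\mathcal X\|^2\lesssim p$. Let $c_a$ be the common slice of cluster $a$ on a given mode. As in Lemma 2, after relabeling we have $\|\hat c_a-c_a\|\lesssim1$ and $\ell\lesssim\Gamma^{-2}$. Since $\|\hat M_k-M_k\|^2\le2p\ell$, the subspace bound improves to $\|\hat P_k-P_k\|_{\rm op}^2\lesssim\ell$.

If a node $i$ of cluster $a$ receives the label $b\ne a$, then $\|Y_i-\hat c_b\|\le\|Y_i-\hat c_a\|$. This gives

$$\Big\langle E_i,\frac{\hat c_b-\hat c_a}{\|\hat c_b-\hat c_a\|}\Big\rangle\ge\frac{\|c_a-\hat c_b\|^2-\|c_a-\hat c_a\|^2}{2\|\hat c_b-\hat c_a\|}\ge\frac\Gamma2-C .$$

The counting argument behind (3) now yields $\ell\le N/p+C\ell/(h^2\Gamma^2)$, where $N$ counts the pairs with $\xi_{k,i}\ge(1-h/2)\Gamma/2$. Hence $\ell\le2N/p$, and Lemma 1(b) finishes the proof. □

**Remark 2.** Wang and Zeng (2019) and Hu (n.d.) give polynomial bounds for this estimator. Han et al. (2022) prove exponential bounds for a Lloyd algorithm with independent noise, and Zhou and Chen (2023) prove exact recovery with independent heteroskedastic noise. The self-bounding step in (3) follows the contraction arguments of Lu and Zhou (2016) and Han et al. (2022). The constant $1/8$ is that of testing between two known slices in white noise.

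Theorem 2 also applies when the true degrees all equal one, and then $\Gamma^2\ge s$. Suppose $s\ge20\log p$ and $\rho^2s\le cp$. Under the noise of Theorem 2, with probability tending to one, the TBM fit makes no error, while the dTBM fit of the same data mislabels order $p/(\rho^2s)$ nodes.

## 4 Minimax error under dTBM

We next ask how much of the loss in Theorem 2 is unavoidable. Fix an interval $\mathcal D=[d_-,d_+]\subset(0,\infty)$ and a strictly positive $C^1$ probability density $\pi$ on $\mathcal D$ with mean one. Put

$$\beta=\int x^2\pi(x)\,dx>1 .$$

Let $\mathcal S=\nu\mathcal S_0$, where $\nu>0$ varies with $p$ and $\mathcal S_0$ is fixed. On each mode, we assume that the slices of $\mathcal S_0$ are nonzero and have distinct directions. Constants may now depend on $\mathcal S_0$ and $\pi$. Writing $S_{k,a}$ for the slices of $\mathcal S$, define

$$\delta=\min_k\min_{a\ne b}\min_{x,y\in\mathcal D}\|xS_{k,a}-yS_{k,b}\|\asymp\nu,\qquad g=(p/r)^{(K-1)/2}\,\delta .$$

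The number $g$ is the gap seen by unweighted block averages. We assume $g\to\infty$ and $g=p^{o(1)}$, which includes the exact recovery scale $g^2\asymp\log p$.

Let $\mathcal P$ contain all labels and all degrees in $\mathcal D$ such that, for every $k$, $a$ and $x\in\mathcal D$,

$$\Big|\frac1p\#\{i:z_k(i)=a,\ \theta_k(i)\le x\}-\frac1r\int_{d_-}^x\pi\Big|\le\frac1g .$$

Let $c_{k,a}$ be the slice that a node of degree one would have in cluster $a$ on mode $k$. Uniformly on $\mathcal P$,

$$\|xc_{k,a}-yc_{k,b}\|=(1+o(1))\,(\beta p/r)^{(K-1)/2}\,\|xS_{k,a}-yS_{k,b}\| . \tag{4}$$

In particular, (A) holds with $\rho\asymp g$ and $\gamma\asymp1$.

The lower bound rests on a measure-preserving flow. Let $\theta=(\theta_2,\dots,\theta_K)$ have independent coordinates of density $\pi$, and call its density $\Pi$. Put $\lambda=g/\sqrt p$. The function

$$\tau(x)=\frac1{\pi(x)}\int_{d_-}^x(y-1)\pi(y)\,dy$$

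is the negative of the Stein kernel of $\pi$. It is $C^1$ and vanishes at $d_\pm$.

Let $\varphi$ be a tensor indexed by modes $2,\dots,K$, with entries $O(gp^{-(K-1)/2})$. With $\circ$ the entrywise product, set

$$f(\theta)=\varphi\circ(\theta_2\otimes\cdots\otimes\theta_K)-\varphi .$$

Let $J(\theta)$ be the matrix whose row $(k,j)$ is

$$\tau(\theta_k(j))\;\varphi\circ(\mathbf 1\otimes\cdots\otimes\mathbf 1\otimes e_j\otimes\theta_{k+1}\otimes\cdots\otimes\theta_K),$$

where the basis vector $e_j$ sits on mode $k$. For fixed $k$, the rows have disjoint supports and norms $O(\lambda)$. Changing the other degrees by a vector $\Delta\theta$ moves each row by $O(\lambda\|\Delta\theta\|/\sqrt p)$. Hence

$$\|J\|_{\rm op}\lesssim\lambda,\qquad\|J\|\lesssim g,\qquad\|J(\theta')-J(\theta)\|\lesssim\lambda\|\theta'-\theta\| . \tag{5}$$

Similarly, $\|f\|\lesssim g$ and $\|\partial f\|_{\rm op}\lesssim\lambda$.

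**Lemma 4** (Exchanging degrees for noise)**.** Let $Z$ be a standard Gaussian tensor of order $K-1$, independent of $\theta$. There is a function $(\theta',Z')$ of $(\theta,Z)$ that has the same law as $(\theta,Z)$ and satisfies

$$\mathbb E\|\theta'-\theta\|^2\lesssim g^2,\qquad\mathbb E\|\theta'-\theta-J(\theta)Z\|+\mathbb E\|Z'-Z-f(\theta)\|\lesssim\lambda g\sqrt{\log p}.$$

*Proof of Lemma 4.* Consider the differential equation

$$\dot\theta=J(\theta)Z,\qquad\dot Z=f(\theta).$$

Since $\tau(d_\pm)=0$, the degrees stay in $\mathcal D$. Since $f$ is bounded, the flow exists for all times.

Using $(\tau\pi)'(x)=(x-1)\pi(x)$ and a telescoping sum, we find

$$\mathrm{div}_\theta(\Pi JZ)=\Pi\sum_{k\ge2}\big\langle\varphi\circ(\mathbf 1\otimes\cdots\otimes\mathbf 1\otimes(\theta_k-\mathbf 1)\otimes\theta_{k+1}\otimes\cdots\otimes\theta_K),Z\big\rangle=\Pi\langle f,Z\rangle .$$

On the other hand, $\mathrm{div}_Z(e^{-\|Z\|^2/2}f)=-e^{-\|Z\|^2/2}\langle f,Z\rangle$. The two contributions cancel. By Liouville's theorem, the flow preserves the law of $(\theta,Z)$. Let $(\theta',Z')$ be its value at time one.

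By stationarity, the following bounds hold at every time. First, $\mathbb E\|\dot\theta\|^2=\mathbb E\|J\|^2\lesssim g^2$, and so $\mathbb E\|\ddot Z\|\lesssim\lambda g$. Next,

$$\ddot\theta=Jf+\partial_\theta(JZ)\,\dot\theta .$$

Condition on $\theta$, and split $\partial_\theta(JZ)$ into $p\times p$ blocks indexed by pairs of modes. Each diagonal block is a diagonal matrix of centered Gaussians with standard deviations $O(\lambda)$. Each other block is zero or has independent centered Gaussian entries with standard deviations $O(\lambda/\sqrt p)$. Hence $\mathbb E\|\partial_\theta(JZ)\|_{\rm op}^2\lesssim\lambda^2\log p$, and $\mathbb E\|\ddot\theta\|\lesssim\lambda g\sqrt{\log p}$. Taylor's formula completes the proof. □

For a noise class $\mathcal C$, let $R(\mathcal C)$ be the infimum over estimators of the supremum of $\mathbb E\ell$ over $\mathcal P$ and $\mathcal C$.

**Theorem 4** (The minimax exponent jumps at white noise)**.** Under the assumptions of this section, for every fixed $\eta\in(0,1)$,

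$$-\log R(\mathcal G_0)=(1+o(1))\,\beta^{K-1}\frac{g^2}8,$$

whereas

$$-\log R(\mathcal G_\eta)=(1+o(1))\frac{g^2}8,\qquad-\log R(\mathcal N)=(1+o(1))\frac{g^2}8 .$$

The lower bounds on $R$ hold even if $\mathcal S$ and $\pi$ are known. The estimators that attain them use $\mathcal D$, but not $\mathcal S_0$ or $\pi$.

*Proof of Theorem 4.*

**Step 1: upper bound over $\mathcal N$.** Start from the MLE labels $z^0$, and let $\bar{\mathcal S}$ be the block averages of $\mathcal Y$ under $z^0$. Given labels $z^t$, let $\bar y^{\,t}_{k,i}\in\mathbb R^{r^{K-1}}$ be the averages of $Y_{k,i}$ over the blocks that $z^t$ defines on the other modes. Update by

$$z_k^{t+1}(i)\in\arg\min_a\ \min_{x\in\mathcal D}\|\bar y^{\,t}_{k,i}-x\bar S_{k,a}\| ,$$

and stop at the first $t>\log_2p$.

Work on $\Omega$, and let $\ell_t$ be the error of $z^t$ under the relabeling of Lemma 2. That lemma and (1) give $\ell_0=o(1)$ and $\|\bar{\mathcal S}-\mathcal S\|=o(\delta)$.

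Fix a small $h>0$. The mean degree in each cluster is $1+o(1)$. So there is a constant $\epsilon>0$ such that, whenever $\ell_t\le\epsilon$, the signal part of $\bar y^{\,t}_{k,i}$ is within $h\delta$ of $\theta_k(i)S_{k,z_k(i)}$. A wrong update then requires the noise part to have norm at least $(1-3h)\delta/2$.

Multiply this noise part by $(p/r)^{(K-1)/2}$ and split it into two terms.

- The first term uses the true blocks. Its norm is at most $(1+o(1))\bar\xi_{k,i}$, where $\bar\xi_{k,i}$ is the norm of the projection of $E_{k,i}$ onto the span of the true block indicators.
- The second term consists of inner products of $E_{k,i}$ with $r^{K-1}$ low-rank tensors. These do not depend on $i$, and have squared norms $O(\ell_t)$.

Let $\bar N$ count the pairs with $\bar\xi_{k,i}\ge(1-5h)g/2$. By (1), for large $p$,

$$\ell_{t+1}\le\frac{\bar N}p+\frac{C\ell_t}{h^2g^2}\le\frac{\bar N}p+\frac{\ell_t}2 .$$

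If $\bar N\le\epsilon p/2$, then $\ell_t\le\epsilon$ at every step, and the final number of errors is at most $2\bar N$. Markov's inequality gives $\mathbb E\ell\le C_h\mathbb E\bar N/p+Ke^{-p}$. Lemma 1(b) and $h\downarrow0$ yield $R(\mathcal N)\le e^{-(1-o(1))g^2/8}$.

**Step 2: upper bound for white noise.** Draw an independent white tensor $\mathcal W$, and set

$$\mathcal Y'=\mathcal Y+g^{-1/2}\mathcal W,\qquad\mathcal Y''=\mathcal Y-g^{1/2}\mathcal W .$$

These are independent, with noise variances $1+g^{-1}$ and $1+g$.

Fit the MLE to $\mathcal Y''$, and let $\hat c_{k,a}$ be the average fitted slice in fitted cluster $a$. After rescaling, Lemma 2 gives $\|\hat c_{k,a}-c_{k,a}\|=o(g)$ with probability at least $1-e^{-p}$. Assign each node to the segment $\mathcal D\hat c_{k,a}$ nearest to $Y'_{k,i}$.

By (4), an error requires the projection of the noise in $Y'_{k,i}$ onto $\mathrm{span}\{\hat c_{k,a}:a\in[r]\}$ to have norm at least $(1-o(1))\beta^{(K-1)/2}g/2$. Conditioning on $\mathcal Y''$ and applying Lemma 1(b) gives the upper bound on $R(\mathcal G_0)$.

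**Step 3: a prior.** By symmetry, let $\delta$ be attained on mode 1 by clusters $a_\pm$ and degrees $x_\pm$. On every mode, fix clusters with sizes within one of $p/r$. On mode 1, place the degrees of each cluster at the quantiles of $\pi$.

Choose a set $T$ of $m=\lceil pg^{-8}\rceil$ nodes on mode 1. For $i\in T$, replace the label and degree by $(a_{\omega_i},x_{\omega_i})$, where the $\omega_i$ are independent uniform signs. Independently, draw $\theta\sim\Pi$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the parameter lies outside $\mathcal P$ with probability $O(e^{-cp/g^2})$, which is negligible at our scale.

Given any estimator, relabel $\hat z_1$ to agree as well as possible with the known labels outside $T$. Under two different permutations, every node of some cluster is wrong at least once. Hence any other permutation makes at least $p/(3r)>m$ errors. It follows that $p\ell$ is at least the number of errors in $T$ under our relabeling.

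Since $m/p=e^{-o(g^2)}$, it suffices to bound from below the error of testing one sign $\omega_i$ when all other signs are revealed. For white noise, reveal $\theta$ as well. By (4), the testing error is then $\exp(-(1+o(1))\beta^{K-1}g^2/8)$. This completes the result for $\mathcal G_0$.

**Step 4: dependent noise.** For $i\in T$, the true slice is $\varphi_{\omega_i}+f_{\omega_i}(\theta)$. Here $\varphi_\pm$ are the two possible slices when $\theta=\mathbf 1$, and $f_\pm,J_\pm$ are built from $\varphi_\pm$ as above. We have $\|\varphi_+-\varphi_-\|=(1+o(1))g$.

Let $X^\circ(\theta)$ collect the mode-1 slices outside $T$. It does not depend on $\omega$. By multilinearity,

$$\|\partial X^\circ\|_{\rm op}\lesssim g,\qquad\|\partial^2X^\circ[x,y]\|\lesssim\lambda\|x\|\|y\| . \tag{6}$$

Take independent standard Gaussian arrays $G^\circ$ and $G_i,G_i'$ for $i\in T$. Define the noise inside and outside $T$ by

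$$E_{1,i}=G_i+g^{-1}G_i'\quad(i\in T),\qquad E^\circ=G^\circ+\sum_{i\in T}\partial X^\circ(\theta)J_{\omega_i}(\theta)G_i .$$

Given the parameters, this noise is centered Gaussian. By (5) and (6), the linear map in the last sum has operator norm $O(\sqrt m\,g\lambda)=O(g^{-2})$. The covariance is therefore $I+O(g^{-2})$ in operator norm.

To obtain a law in $\mathcal G_\eta$, run the construction with the core $(1+g^{-1})\mathcal S$ and divide the data by $1+g^{-1}$. This changes $g$ by a factor $1+o(1)$, so we suppress it.

Fix $i\in T$ and all signs other than $\omega_i$. Given $\theta$ and $G_i$, the slices other than $i$ are jointly Gaussian. Their covariance $\Sigma(\theta)$ does not depend on $\omega_i$ and has eigenvalues in $[1/2,2]$. By (5) and (6), each of the matrices $\partial X^\circ J_\pm$ is $O(g\lambda)$-Lipschitz in Frobenius norm. Hence

$$\|\Sigma(\theta')-\Sigma(\theta)\|\lesssim\sqrt m\,g\lambda\|\theta'-\theta\|\lesssim g^{-2}\|\theta'-\theta\| . \tag{7}$$

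Let $\mathbb P_\pm$ be the law under $\omega_i=\pm$. Put $\bar\varphi=(\varphi_++\varphi_-)/2$ and $\Delta_\pm=\bar\varphi-\varphi_\pm$. Let $\tilde{\mathbb P}_\pm$ be the same model, except that $G_i=Z+\Delta_\pm$ with $Z$ standard Gaussian.

We compare $\tilde{\mathbb P}_\pm$ with a law $\mathbb Q$ that does not depend on the sign. Under $\mathbb Q$, draw $(\theta',Z')$ from $\Pi\otimes N(0,I)$. Slice $i$ equals $\bar\varphi+Z'+g^{-1}G_i'$. The other slices are Gaussian, with their signal at $\theta'$ as mean and with covariance $\Sigma(\theta')$.

For each sign, couple $(\theta,Z)$ and $(\theta',Z')$ by Lemma 4. Conditionally on the coupled variables, both data laws are Gaussian, and slice $i$ is independent of the rest. Their differences have the following expected sizes.

- *Slice $i$.* Both covariances equal $g^{-2}I$. The standardized difference of the means is $g\|Z'-Z-f_\pm(\theta)\|$, with expectation $O(\lambda g^2\sqrt{\log p})$.
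- *Slices outside $T$.* The means differ by $X^\circ(\theta')-X^\circ(\theta)-\partial X^\circ(\theta)J_\pm(\theta)(Z+\Delta_\pm)$. By (5) and (6), its norm is at most a constant times
$$\lambda\|\theta'-\theta\|^2+g\|\theta'-\theta-J_\pm(\theta)Z\|+\lambda g^2 .$$
The expectation is $O(\lambda g^2\sqrt{\log p})$.
- *Other slices in $T$.* The means differ by $O(\sqrt m\,\lambda\|\theta'-\theta\|)$, with expectation $O(g^{-2})$.
- *Covariance.* By (7), the expected Frobenius difference is $O(g^{-1})$.

All four quantities tend to zero, because $g\to\infty$ and $g=p^{o(1)}$. For Gaussian laws with covariance eigenvalues in $[1/2,2]$, Pinsker's inequality bounds the total variation distance by a constant times the sum of the mean distance and the Frobenius covariance distance. So the data law under each of $\tilde{\mathbb P}_\pm$ is within $o(1)$ of $\mathbb Q$ in total variation.

Consequently, every test errs with probability at least $1/3$ under one of $\tilde{\mathbb P}_\pm$. On the space that includes $Z$,

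$$\frac{d\mathbb P_\pm}{d\tilde{\mathbb P}_\pm}=\exp\big(-\langle\Delta_\pm,Z\rangle-\|\Delta_\pm\|^2/2\big).$$

The event $\langle\Delta_\pm,Z\rangle>2\|\Delta_\pm\|$ has probability less than $1/6$. The test therefore errs under the corresponding $\mathbb P_\pm$ with probability at least

$$\tfrac16\exp\big(-\|\Delta_\pm\|^2/2-2\|\Delta_\pm\|\big)=e^{-(1+o(1))g^2/8}.$$

Step 3 now gives $R(\mathcal G_\eta)\ge e^{-(1+o(1))g^2/8}$. Together with Step 1 and $\mathcal G_\eta\subset\mathcal N$, this proves the theorem. □

**Remark 3.** On $\mathcal P$, Theorems 2 and 4 separate three error levels.

| Noise | Estimator | Worst-case error |
|---|---|---|
| white | minimax | $\exp(-(1+o(1))\beta^{K-1}g^2/8)$ |
| $\mathcal G_\eta$ or $\mathcal N$ | minimax | $\exp(-(1+o(1))g^2/8)$ |
| $\mathcal G_\eta$ or $\mathcal N$ | dTBM MLE | order $g^{-4}$ |

The factor $\beta^{K-1}$ is the gain from weighting each slice by the degrees on the other modes. By the proof of Lemma 2, these degrees can be estimated consistently under every law in $\mathcal N$. Nevertheless, no estimator keeps any part of the gain in the exponent once the covariance is uncertain. The MLE uses the estimated weights and loses the exponential rate altogether.

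Both lower bounds are worst-case statements, in which the covariance depends on the parameter. Steps 1 and 2 start from the MLE, so we make no claim about computation.

**Remark 4.** The update in Step 1 is a variant of the block-average iterations of Han et al. (2022) and Hu and Wang (2023). The noise splitting in Step 2 is a standard device; see Rasines and Young (2023). The reduction in Step 3 is the usual one for minimax clustering, as in Gao et al. (2018), who treat degree-corrected networks with independent edges. Li and Yang (2022) study exact recovery in Gaussian mixtures with dependent noise, using whitening by the noise covariance. Here the covariance is unknown. We are not aware of earlier versions of Theorem 2 or of the jump in Theorem 4.

## References

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2018). Community detection in degree-corrected block models. *The Annals of Statistics*, 46(5):2153–2185.

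Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2022). Exact clustering in tensor block model: Statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, 84(5):1666–1698.

Hu, J. (n.d.). (Polynomial) MLE error in dTBM and TBM. Research note.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*, 69(6):3880–3919.

Li, Z. and Yang, S. (2022). Exact recovery of community detection in dependent Gaussian mixture models. arXiv:2209.14859.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110(3):597–614.

Wang, M. and Zeng, Y. (2019). Multiway clustering via tensor block models. In *Advances in Neural Information Processing Systems*, pages 713–723.

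Zhou, Y. and Chen, Y. (2023). Heteroskedastic tensor clustering. arXiv:2311.02306.
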